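# Following Unknown Oscillators with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jayraj, Goyal and Goyal obtain square-root regret in a four-armed semi-bandit driven by an unknown oscillator. Their controller stores every observation, although the signal has only three parameters. We prove that nearly linear storage is necessary. Over $T$ rounds, with $S$ bits of memory ranging from polylogarithmic to $T$, the minimax regret is $T^{3/4}S^{-1/4}$ up to logarithmic factors. Rereading the history a polylogarithmic number of times does not change this rate. One more parameter raises the cost. If the frequency drifts linearly, the optimal regret with subpolynomial memory is $T^{7/8+o(1)}$. For higher-order drift the exponent tends to one, while $T$ bits still give square-root regret. The drift bounds come from a multiscale argument that controls a learner's state through the low-degree terms of its likelihood ratio.

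## 1 Introduction

A learner watches a faint rotating signal through two of four noisy channels. No short stretch of rewards shows the rotation. To find it, the learner must combine many rewards with the correct phases, and those phases depend on the unknown frequency. It can keep the rewards and try the frequencies later, or keep a running sum for each frequency. Both plans use memory.

Jayraj, Goyal and Goyal (2026) introduced this problem and proved a regret bound of $\widetilde O(\sqrt T)$ over all frequencies and amplitudes. Their controller saves computation by refitting rarely. It retains the full history, however, and its fallback policy maintains order $T^{3/2}$ regressors. Since the fitted model consists of three numbers, one might hope to reduce storage as sharply as the number of fits.

We ask how much of the guarantee survives such a reduction. For their model we determine the trade-off between memory and regret, up to logarithms. We then let the frequency drift. Drift changes regret by at most logarithmic factors when memory is plentiful, but it changes the exponent when memory is scarce. Table 1 summarizes the results.

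**Table 1.** Minimax regret, up to factors $T^{o(1)}$.

| Phase of the signal | Polylogarithmic memory | $T$ bits |
|---|---|---|
| Linear (fixed frequency) | $T^{3/4}$ | $T^{1/2}$ |
| Quadratic (linear drift) | $T^{7/8}$ | $T^{1/2}$ |
| Degree $D$ | at least $T^{1-1/(D+2)}$ | $T^{1/2}$ |

## 2 Related work

**Oscillators and coherent search.** The closest work is Jayraj et al. (2026). Its $\Omega(\sqrt T)$ lower bound uses two phases at a known frequency and does not involve memory. Searches for weak periodic signals have long traded sensitivity for computation. Brady and Creighton (2000) analyze stacked spectra, whose sensitivity grows as the fourth root of the number of segments, and follow a coarse search by a fine one. Peleg and Friedlander (1995) estimate polynomial phases from lagged products. These works analyze particular procedures. Our lower bounds cover all bounded-memory procedures.

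**Bandits with little memory.** Stationary bandits admit near-optimal regret with a constant number of words (Liau et al., 2018). Recent lower bounds limit memory and batches together, for many arms (Huang et al., 2026) or a continuum of arms (Lyu and Huang, 2026). Here the numbers of arms and parameters are fixed, and the learner may adapt in every round.

**Memory and sample size.** Communication arguments give memory–sample trade-offs for sparse means, correlations and planted structures (Shamir, 2014; Braverman et al., 2016; Dagan and Shamir, 2018; Garg et al., 2026). Our fixed-frequency bound adapts this method, including the product structure of transcripts (Bar-Yossef et al., 2004). Its additional step is to turn an unknown frequency into a sparse Gaussian mean whose dimension grows with the horizon. Raz (2016) obtains strong bounds for parities observed at independent random inputs. Our inputs are consecutive times, which the learner can exploit.

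**Low-degree information.** The drift bound needs a different argument. It uses the level-$k$ inequality that originates with Kahn, Kalai and Linial (1988). Kapralov and Krachun (2019) also follow Fourier levels along a stream. Our counting step is the divisor argument behind Bourgain's (1993) periodic Strichartz estimate, and our recursion over intervals resembles stochastic sewing (Lê, 2020). The new ingredient is a recursion that never bounds the high-degree terms individually.

## 3 A measurement must be stored to be used

Identify the plane with $\mathbb C$. The signal in round $t\le T$ is $Ae^{i\varphi(t)}$. The amplitude $A\in[0,1]$ and the real polynomial $\varphi$, of degree at most $D$, are unknown. Two arms have mean $A\cos\varphi(t)$ and two have mean $A\sin\varphi(t)$. The learner picks two arms and sees their rewards, with independent $N(0,1)$ noise. The case $D=1$ is the model of Jayraj et al. with unit Gaussian noise and unit amplitude bound.

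Write $a_t=1$ for the two horizontal arms, $a_t=-1$ for the two vertical arms, and $a_t=0$ for a mixed pair. The pseudo-regret is
$$
R_T=\sum_{t=1}^T\bigl(|\Delta_t|-a_t\Delta_t\bigr),\qquad \Delta_t=A\{\cos\varphi(t)-\sin\varphi(t)\}.
$$

An *$S$-bit learner* carries a state $M_t\in\{0,1\}^S$ between rounds, with $M_0$ fixed. It chooses a pair from $M_{t-1}$, then computes $M_t$ from $M_{t-1}$, the pair and its rewards. These maps may be randomized and may depend on $t$, $T$ and $D$. Computation within a round is unrestricted. Let $\mathfrak R_D(T,S)$ be the minimax expected regret of such learners.

Throughout, $D$ is fixed and $T$ is large. Constants $c,C>0$ depend only on $D$, and tildes hide powers of $\log T$.

**What one running sum can learn.** The following calculation motivates the exponents. A mixed pair supplies $Y_t=Ae^{i\varphi(t)}+\text{noise}$. At fixed frequency $\omega$, the product $Y_{t+1}\overline{Y_t}$ has mean $A^2e^{i\omega}$. Its running sum emerges from the noise after about $A^{-4}$ rounds.

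For a quadratic phase with leading coefficient $\theta_2$, that mean rotates. The product $Y_t\overline{Y_{t+1}}\,\overline{Y_{t+2}}Y_{t+3}$ has the constant mean $A^4e^{4i\theta_2}$ and needs about $A^{-8}$ rounds. Equating these waiting times with $T$ gives losses $AT=T^{3/4}$ and $AT=T^{7/8}$. The next two sections show that no small memory does substantially better.

## 4 What a small memory misses

A controller might leave its history in an archive and consult it only to refit. Our first bound allows this. A learner *with $P$ rescans* has a free record of its past pairs and rewards. At most $P$ times, at moments of its choice, it reads this record in order, updating its $S$-bit state at each entry.

**Theorem 1 (The memory cost of an unknown frequency).** *Let $D=1$, $P\ge0$ and $S\ge\log_2(T+1)$. If*
$$
A^4(P+1)\,S\,T\log T\le c,
$$
*then every $S$-bit learner with $P$ rescans has $\mathbb ER_T\ge AT/2$ on some oscillator of amplitude $A$. In particular, its worst-case expected regret is at least*
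$$
c\,T^{3/4}\{(P+1)S\log T\}^{-1/4}.
$$

Regret $\widetilde O(\sqrt T)$ therefore requires $(P+1)S=\widetilde\Omega(T)$. A controller that refits at doubling checkpoints, with polylogarithmically many passes per fit, needs nearly linear working memory. The bound also covers the two-oscillator model of Jayraj et al., because two identical planes reproduce our four arms.

The proof cuts time into blocks too short to reveal the signal. Each block offers about $A^{-2}$ independent frequency statistics. The states passed between blocks cannot describe most of them (Appendix A).

## 5 From a fixed speed to a drifting one

Theorem 1 compares the signal with pure noise. That comparison cannot go beyond $A^{-4}$ rounds, because by then a running sum of $|Y_t|^2$ detects a signal of any phase. With drift, a learner can know that a signal is present long before it can earn anything from it.

**Theorem 2 (The memory cost of drift).** *Let $D\ge2$, $\epsilon>0$ and $p=\max\{4,\lfloor(D+3)/2\rfloor\}$. Suppose $T\ge T_0(D,\epsilon)$, $S\ge1$ and*
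$$
A\le S^{-1/2}\,T^{-1/(2p)-\epsilon}.
$$
*Then every $S$-bit learner has $\mathbb ER_T\ge AT/2$ on some signal of amplitude $A$, even if it sees all four rewards in every round.*

The proof shows that, for a random phase polynomial, the learner's state at each time is nearly independent of that polynomial. We compare the signal with one whose phase is redrawn in every round, which removes the energy statistic. We then expand the likelihood ratio of the state in products of observed phases.

Products of fewer than $p$ phases rarely depend on $\varphi$ in the same way, so a learner cannot accumulate many of them in one register. Longer products have too many coincidences for this count to be useful. We treat them together as one remainder, and show that it is nearly additive when intervals are joined (Appendix B).

## 6 Sweep, lock, and track

The matching learner searches for a rough phase and then maintains it. A *template* is a polynomial $\chi$ of degree at most $D$. Its *score* on a set of mixed rounds is the average of $\operatorname{Re}(Y_te^{-i\chi(t)})$.

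Put $\nu=D(D+1)/2$. A grid of $O(N^\nu)$ templates approximates every phase on a window of $N$ rounds. The memory holds $s=\lfloor cS/\log T\rfloor$ scores or observations. A *sweep at length $N$* plays mixed pairs and has two forms.

- If $N\le s$, it stores one window and scores the whole grid.
- If $N>s$, it runs $\lceil C(1+N^\nu/s)\log T\rceil$ windows and scores $s$ fresh random grid templates in each.

Appendix C specifies the grid, a small constant $\gamma$, the tolerance $\delta_N=C\sqrt{\log T/N}$, the corrections and the regression used below.

> **Algorithm 1. Search and tracking with $S$ bits**
>
> 1. Sweep at lengths $N=N_0,2N_0,\dots$ until a sweep's largest score $\widehat A$ is at least $\delta_N/\gamma$.
> 2. Sweep again at that length. Stop at the first window $I_0$ in which a template $\chi_0$ scores at least $(1-5\gamma)\widehat A$.
> 3. Continue with consecutive blocks $I_j$ of length $2^jN$, for $j\ge1$. Play a mixed pair in every $2^j$-th round of $I_j$. On those rounds, score a fixed finite set of corrections to $\chi_{j-1}$. The best corrected template becomes $\chi_j$.
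> 4. In the other rounds of $I_j$, estimate $\Delta_t$ by linear regression around $\chi_{j-1}$. Follow its sign when the confidence interval excludes zero. Otherwise play a mixed pair and update the regression.

**Theorem 3 (A guarantee at every memory size).** *For $C\log^3T\le S\le T$, Algorithm 1 uses $S$ bits and no rescans. Without knowing $A$, it achieves*
$$
\mathbb ER_T\le\widetilde O\Bigl(\sqrt T+A\min\bigl\{T,\ A^{-(D^2+D+2)}/S\bigr\}\Bigr).
$$
*The second term can be omitted when $A^2S\ge C\log^2T$.*

**Corollary 4 (Optimal rates).**

1. *For $C\log^3T\le S\le T$, we have $\mathfrak R_1(T,S)=\widetilde\Theta(T^{3/4}S^{-1/4})$.*
2. *For $C\log^3T\le S\le T^{o(1)}$, we have $\mathfrak R_2(T,S)=T^{7/8+o(1)}$.*
3. *For $D\ge2$ and $S=T^{o(1)}$, we have $\mathfrak R_D(T,S)\ge T^{1-1/(D+2)-o(1)}$, whereas $\mathfrak R_D(T,T)=\widetilde\Theta(\sqrt T)$.*

*Proof.* The lower bounds follow from Theorems 1 and 2, since the classes are nested and $2p\ge D+2$. The second term in Theorem 3 is at most $T(ST)^{-1/(D^2+D+2)}$. When $S=T$, either that term is omitted or $AT\le C\sqrt T\log T$. ∎

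The cost comes from weak signals. For $D=1$ and $A\ge T^{-1/6}$, Theorem 3 gives $\widetilde O(\sqrt T)$ regret with $O(\log^3T)$ bits.

## 7 Conclusion

An oscillator has a short description, but finding a weak one at the optimal rate takes nearly as much memory as the history itself. The uniform square-root guarantee therefore cannot survive a polynomial reduction in storage below $T$. Drift increases the loss, and for linear drift the exponent is exactly $7/8$.

Two questions remain open. For $D=2$, our bounds do not match at polynomial memory sizes. For $D\ge3$, they do not determine the exponent at subpolynomial memory.

## Appendix A. Proof guide and the fixed-frequency bound

Lemma 1 converts indistinguishability into regret and serves both lower bounds. Theorem 1 follows it. Appendix B proves Theorem 2, and Appendix C proves Theorem 3. We assume $A>0$ throughout.

**Lemma 1 (Uninformed choices).** *Draw $\varphi$ from a prior with $\mathbb Ee^{i\varphi(t)}=0$ and $\mathbb E\sin2\varphi(t)=0$ for every $t$. Suppose that, for each $t$, the law of $a_t$ given $\varphi$ has average total variation distance at most $1/20$ from a law that does not depend on $\varphi$. Then $\mathbb ER_T\ge AT/2$.*

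*Proof.* We have $\mathbb E\Delta_t=0$, $\mathbb E\Delta_t^2=A^2$ and $|\Delta_t|\le\sqrt2A$. Hence $\mathbb E|\Delta_t|\ge A/\sqrt2$ and $\mathbb E[a_t\Delta_t]\le\sqrt2A/10$. The difference exceeds $A/2$. ∎

*Proof of Theorem 1.* We bound regret under a prior, so we may assume that the learner is deterministic. Put
$$
N=\lfloor(1800A^2\log T)^{-1}\rfloor,\qquad \rho=A\sqrt{2N}.
$$
The hypothesis makes $N$ large. Let the signal be $\zeta Ae^{2\pi ikt/N}$, with $k\in\{1,\dots,N\}$ and $\zeta\in\{\pm1\}$ independent and uniform. This prior satisfies the moment conditions of Lemma 1.

**A sparse Gaussian mean.** Divide time into $m=\lceil T/N\rceil$ blocks of length $N$, padding the last. Let $X_j\in\mathbb R^{4N}$ list all potential rewards in block $j$. Its law is $N(\zeta\rho v_k,I)$, and the vectors $v_1,\dots,v_N$ are orthonormal by Fourier orthogonality. Under the pure-noise law $\mathbb P_0$, the variables $G_{jk}=\langle X_j,v_k\rangle$ are independent standard normals. Block $j$ has likelihood ratio $\ell(\zeta G_{jk})$, where $\ell(x)=e^{\rho x-\rho^2/2}$.

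Let $u=3\sqrt{\log T}$, so that $\rho u\le1/10$. Let $f$ be $\ell$ with its argument clipped to $[-u,u]$. For a standard normal $G$, set $h=f-\mathbb Ef(G)$. Then $|h|\le1/2$ and $h$ is $2\rho$-Lipschitz. Gaussian concentration gives
$$
\mathbb Ee^{\lambda h(G)}\le e^{2\rho^2\lambda^2},\qquad \mathbb Eh(G)^2\le4\rho^2. \tag{1}
$$
Moreover,
$$
\mathbb E|1+h(G)-\ell(G)|\le2\,\mathbb E|f(G)-\ell(G)|\le4\Pr\{|G|>u\}+2\Pr\{|G+\rho|>u\}\le T^{-2}.
$$
Thus the law $\mathbb Q_{k,\zeta}$ with density $\prod_j\{1+h(\zeta G_{jk})\}$ is within total variation $1/T$ of the true law.

**The transcript.** If $m=1$, let $\Pi$ be empty. Otherwise let $\Pi$ list the rescan times, and the state whenever processing moves from one block to another. The live run makes $m-1$ such moves. Each rescan makes at most $m\le2(m-1)$. The rescan times take at most $PS$ bits. The entropy of $\Pi$ therefore satisfies
$$
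H(\Pi)\le3(P+1)S(m-1)\le3(P+1)ST/N. \tag{2}
$$

Given the incoming states and the listed times, $X_j$ determines the archive entries of block $j$, its outgoing states, and the rescans that start in it. Hence each event $\{\Pi=\pi\}$ is a product set across blocks. Under $\mathbb P_0$, the blocks remain independent given $\Pi$.

Fix $\zeta$ and put $w_{jk}=\mathbb E_0[h(\zeta G_{jk})\mid\Pi]$. Let $w$ be the value of this array on $\{\Pi=\pi\}$. Jensen's inequality and (1) give
$$
\mathbb P_0\{\Pi=\pi\}\,e^{\langle\lambda,w\rangle}\le e^{2\rho^2\|\lambda\|^2}
$$
for every array $\lambda$. Take $\lambda=w/(4\rho^2)$, take logarithms, and average over $\pi$ to obtain
$$
\sum_{j,k}\mathbb E_0w_{jk}^2\le8\rho^2H(\Pi). \tag{3}
$$

**The actions.** Every action in block $j$ is a function of $(\Pi,X_j)$. By conditional independence, the likelihood ratio of this pair under $\mathbb Q_{k,\zeta}$ is
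$$
\{1+h(\zeta G_{jk})\}\prod_{i\ne j}(1+w_{ik}).
$$
Each factor has $\mathbb P_0$-mean one, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. For the laws of $(\Pi,X_j)$, equations (1)–(3) now give
$$
\frac1N\sum_k\operatorname{KL}(\mathbb P_0\,\|\,\mathbb Q_{k,\zeta})
\le4\rho^2+\frac{8\rho^2H(\Pi)}N
\le\frac1{\log T}+CA^4(P+1)ST\log T .
$$
For small $c$ and large $T$, Pinsker's inequality bounds the average total variation distance by $1/20$, including the clipping error. Lemma 1 completes the proof. ∎

## Appendix B. The state of a learner under drift

The classes are nested, so it suffices to treat two cases: $(D,p)=(2,4)$, and $p=\lfloor(D+3)/2\rfloor$. Let $\varphi(t)=\sum_{j=0}^D\theta_jt^j$, with $\theta$ uniform on $[0,2\pi)^{D+1}$. This prior satisfies the moment conditions of Lemma 1. Every factor $T^{o(1)}$ below depends only on $T$ and $D$.

### B.1 Removing the energy

Average the two replicas of each coordinate to form $Z_t=Ae^{i\varphi(t)}+\xi_t$, where $\xi_t$ has density $\pi^{-1}e^{-|\xi|^2}$. The moduli $|Z_t|$, the replica differences and the learner's randomness have a joint law that does not depend on $\theta$. Condition on all of them.

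Outside an event of probability $1/T$, every $t\le T$ satisfies
$$
A|Z_t|\le b:=2A\sqrt{\log T}\le1/2 .
$$
Assume this until the final step. The state $M_t$ is now a fixed function of $M_{t-1}$ and the angle $X_t=\arg Z_t$.

Given $\theta$, the angles are independent. Their densities relative to the uniform law are proportional to $\exp\{2A|Z_t|\cos(X_t-\varphi(t))\}$. The $n$th Fourier coefficient of $e^{2y\cos x}$ is $\sum_{m\ge0}y^{2m+|n|}/\{m!(m+|n|)!\}$. The densities therefore have the form
$$
\ell_t=\sum_{n\in\mathbb Z}c_{t,n}e^{in(X_t-\varphi(t))},\qquad c_{t,0}=1,\quad 0\le c_{t,n}=c_{t,-n}\le b^{|n|}.
$$

From now on, $\mathbb E$ refers to the *reference law*, under which the angles are independent, uniform and independent of $\theta$. For an integer interval $I=(u,v]$ and $n\in\mathbb Z^I$, write $|n|=\sum_t|n_t|$ and $c_n=\prod_tc_{t,n_t}$. Define the real random variables
$$
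\Lambda_I=\prod_{t\in I}\ell_t=\sum_{k\ge0}\Lambda_{I,k},\qquad
\Lambda_{I,k}=\sum_{|n|=k}c_ne^{in\cdot(X-\varphi)}.
$$
Their projections onto the endpoint states, and the remainder, are
$$
r_I=\mathbb E[\Lambda_I\mid\theta,M_u,M_v],\qquad
g_{I,k}=\mathbb E[\Lambda_{I,k}\mid\theta,M_u,M_v],\qquad
\eta_I=r_I-\sum_{k=0}^{p-1}g_{I,k}.
$$
Here $g_{I,0}=1$. For $I=(0,t]$, the variable $r_I$ is the likelihood ratio of $M_t$ under $\theta$. We will show that it is close to one.

### B.2 Low-degree terms

A trigonometric polynomial $F(x)=\sum_nf_ne^{in\cdot x}$ has *degree* at most $k$ if its terms satisfy $|n|\le k$. Its norms refer to the uniform law on the torus.

Weissler (1980) proved that, for $q\ge2$, the multiplier $e^{inx}\mapsto(q-1)^{-|n|/2}e^{inx}$ is a contraction from $L^2$ to $L^q$ of the circle. Tensorization gives, for degree at most $k$,
$$
\|F\|_q\le q^{k/2}\|F\|_2. \tag{4}
$$

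**Lemma 2 (Restriction to polynomial phases).** *Let $I\subseteq(0,T]$ have length $L$, and let $F$ have degree at most $k$, where $1\le k<p$. Then*
$$
\mathbb E_\theta\bigl|F\bigl((\varphi(t))_{t\in I}\bigr)\bigr|^{2p/k}\le T^{o(1)}L\,\|F\|_2^{2p/k}.
$$

*Proof.* Call $(\sum_tn_tt^j)_{0\le j\le D}$ the *moments* of $n$. The functions $e^{in\cdot\varphi}$ of $\theta$ coincide when the moments agree and are orthogonal otherwise. Let $J_d$ be the largest number of vectors with $|n|\le d$ and common moments. Cauchy–Schwarz gives
$$
\mathbb E_\theta|F'(\varphi)|^2\le J_d\|F'\|_2^2 \tag{5}
$$
for every $F'$ of degree at most $d$. We need three counts.

First, $J_D=1$. If $|n|,|n'|\le D$ and the moments agree, then the positive and negative parts of $n-n'$ are disjoint multisets of equal size at most $D$. Their first $D$ power sums agree. Newton's identities make the multisets equal, so both are empty.

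Second, $J_{d+1}\le(2L+1)J_d$. Indeed, a vector with $|n|\le d+1$ differs from one with $|n|\le d$ by zero or by a signed unit vector.

Third, $J_3\le T^{o(1)}$ when $D=2$. At most one vector with given moments has $|n|\le2$. Up to an overall sign, the others have the form $e_x+e_y\pm e_z$, with $z\notin\{x,y\}$ in the minus case. Let $m_1,m_2$ be the moments of orders one and two, and put $\alpha=x-z$ and $\beta=y-z$. The minus and plus cases give, respectively,
$$
m_1^2-m_2=2\alpha\beta\ne0,\qquad 3m_2-m_1^2=2(\alpha^2-\alpha\beta+\beta^2).
$$
The number of representations of a nonzero integer by $\alpha\beta$, or by $\alpha^2-\alpha\beta+\beta^2$, is at most six times its number of positive divisors. The second form vanishes only at the origin. The divisor bound therefore leaves $T^{o(1)}$ pairs $(\alpha,\beta)$, and $m_1$ then determines $z$.

Now normalize $\|F\|_2=1$ and put $m=\lceil p/k\rceil$. Applying (5) to $F^m$ and then (4) gives
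$$
\mathbb E_\theta|F(\varphi)|^{2p/k}\le1+J_{mk}\|F\|_{2m}^{2m}\le CJ_{mk}.
$$
If $p=\lfloor(D+3)/2\rfloor$, then $mk\le2p-2\le D+1$, so $J_{mk}\le2L+1$. If $(D,p)=(2,4)$ and $k\le2$, then $mk=4$ and $J_4\le T^{o(1)}L$.

The remaining case is $(D,p,k)=(2,4,3)$. Here $F$ has at most $(2L+1)^3$ terms, so $\|F\|_\infty\le(2L+1)^{3/2}$. Hence
$$
\mathbb E_\theta|F(\varphi)|^{8/3}\le\|F\|_\infty^{2/3}J_3\le(2L+1)J_3\le T^{o(1)}L.\qquad∎
$$

**Lemma 3 (What $S$ bits retain).** *For $1\le k<p$ and every interval $I\subseteq(0,T]$,*
$$
\mathbb E|g_{I,k}|^{2p/k}\le T^{o(1)}|I|\,(b^2S)^p .
$$

*Proof.* Let $E$ be an atom of $(M_u,M_v)$ with positive probability. Put $q=2+\log(1/\Pr E)$ and $\alpha_n=\mathbb E[e^{in\cdot X}\mid E]$. For $f=\sum_{|n|=k}\overline{\alpha_n}e^{in\cdot X}$, Hölder's inequality and (4) give
$$
\|f\|_2^2=\mathbb E[f\mid E]\le(\Pr E)^{-1/q}\|f\|_q\le e\,q^{k/2}\|f\|_2 .
$$
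On $E$ we have $g_{I,k}=F(\varphi)$, where $F(x)=\sum_{|n|=k}c_n\alpha_ne^{-in\cdot x}$. Thus $\|F\|_2\le e(b^2q)^{k/2}$. Since $\theta$ is independent of $E$, Lemma 2 bounds the conditional moment by $T^{o(1)}|I|(b^2q)^p$.

There are at most $4^S$ atoms, so $\Pr\{q>2+S\log4+x\}\le e^{-x}$ for $x\ge0$. It follows that $\mathbb Eq^p\le CS^p$. ∎

### B.3 Joining intervals

A learner that happens to guess $\varphi$ can produce a very large likelihood ratio. We therefore measure the remainder with a loss that grows only linearly. Let $\psi(x)=x^2$ for $|x|\le1$, and $\psi(x)=2|x|-1$ otherwise. This function is convex and satisfies $\psi(x+y)\le2x^2+2|y|$.

**Lemma 4 (Remainders nearly add).** *For $j=1,\dots,B$, let*
$$
r_j=1+\sum_{k=1}^{p-1}g_{j,k}+\eta_j\ \ge0,
$$
*where the $g_{j,k}$ and $\eta_j$ are bounded martingale differences for one filtration. Put $g_{j,0}=1$ and $G_k=\sum\prod_jg_{j,k_j}$, summing over $0\le k_j<p$ with $\sum_jk_j=k$. Then $W=\prod_jr_j-\sum_{k<p}G_k$ satisfies*
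$$
\mathbb E\psi(W)\le C\sum_j\mathbb E\psi(\eta_j)+CB^{2p}\sum_j\sum_{k=1}^{p-1}\mathbb E|g_{j,k}|^{2p/k},
$$
*where $C$ depends only on $p$.*

*Proof.* Define
$$
U_j=\max_{i\le j}|\eta_1+\dots+\eta_i|,\qquad
V_j=\sum_{i\le j}\psi(\eta_i),\qquad
\Gamma_j=B\max_{i\le j,\ 1\le k<p}|g_{i,k}|^{1/k},
$$
and let $\Xi=\psi(U_B)+V_B+\Gamma_B^{2p}$.

Split each $\eta_j$ according to whether $|\eta_j|\le1$, and center both parts conditionally. The small parts have total variance at most $\mathbb EV_B$. The large parts have total expected absolute value at most $2\mathbb EV_B$. Doob's inequality for the small parts gives $\mathbb E\psi(U_B)\le12\,\mathbb EV_B$. It therefore suffices to prove $\mathbb E\psi(W)\le C\,\mathbb E\Xi$.

Let $\tau$ be the first $j$ with $U_j>1$, $V_j>1/16$ or $\Gamma_j>1/8$, and let $\tau=\infty$ if there is none. Write $g_j=\sum_{k\ge1}g_{j,k}$. For $j<\tau$,
$$
|g_j|\le\frac1{7B},\qquad|\eta_j|\le\frac14,\qquad
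\prod_{i\le j}r_i\le\exp\sum_{i\le j}(g_i+\eta_i)\le e^2. \tag{6}
$$
Also, $G_k$ has at most $B^k$ terms, so $|G_k|\le\Gamma_B^k$ always holds.

*The event $\tau=\infty$.* Since $\prod_j(1+g_j)=\sum_{k\ge0}G_k$, this product differs from $\sum_{k<p}G_k$ by at most $2\Gamma_B^p$. By (6),
$$
\log r_j-\log(1+g_j)=\eta_j+O(|\eta_jg_j|+\eta_j^2).
$$
The sum of these differences has absolute value at most $U_B+C\sqrt{V_B}$. Both $\prod_jr_j$ and $\prod_j(1+g_j)$ are at most $e^2$. Hence $|W|\le C(U_B+\sqrt{V_B}+\Gamma_B^p)$, which gives $\psi(W)\le C\Xi$.

*The event $\tau\le B$.* Here $1\le C\Xi$. Consequently
$$
\psi(W)\le2|W|\le2\prod_jr_j+C\Xi,\qquad r_\tau\le C(1+\Gamma_B^{2p}+V_B)\le C\Xi .
$$
The partial products of the $r_j$ form a nonnegative martingale. Optional stopping and (6) give
$$
\mathbb E\Bigl[\prod_{j\le B}r_j;\ \tau\le B\Bigr]
=\mathbb E\Bigl[\prod_{j\le\tau}r_j;\ \tau\le B\Bigr]
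\le e^2\,\mathbb E[r_\tau;\ \tau\le B]\le C\,\mathbb E\Xi .
$$
Adding the two events proves the lemma. ∎

*Proof of Theorem 2.* Split an interval $I$ into consecutive intervals $I_j=(u_{j-1},u_j]$, for $j=1,\dots,B$. Let $\mathcal F_j=\sigma(\theta,M_{u_0},\dots,M_{u_j})$.

Given $\mathcal F_B$, the blocks of angles are independent. Block $j$ is uniform, conditioned on carrying $M_{u_{j-1}}$ to $M_{u_j}$. It has the same conditional law given $\mathcal F_j$, and given its endpoint states alone. This has two consequences.

First, $r_{I_j}$ and $g_{I_j,k}$ are the $\mathcal F_j$-conditional expectations of $\Lambda_{I_j}$ and $\Lambda_{I_j,k}$. The angles in $I_j$ are independent of $\mathcal F_{j-1}$. Hence $\eta_{I_j}$ and the $g_{I_j,k}$ with $k\ge1$ are martingale differences, and Lemma 4 applies to them.

Second, $\mathbb E[\Lambda_I\mid\mathcal F_B]=\prod_jr_{I_j}$, and $\mathbb E[\Lambda_{I,k}\mid\mathcal F_B]=G_k$ for $k<p$. Hence $\eta_I=\mathbb E[W\mid\theta,M_{u_0},M_{u_B}]$.

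Jensen's inequality, Lemma 4 and Lemma 3 now give
$$
\mathbb E\psi(\eta_I)\le C\sum_j\mathbb E\psi(\eta_{I_j})+B^{2p}\,T^{o(1)}|I|(b^2S)^p. \tag{7}
$$
For a single round, $|\eta_I|\le2\sum_{k\ge p}b^k\le4b^p$, so $\mathbb E\psi(\eta_I)\le16(b^2S)^p$.

Take $H=\lceil\sqrt{\log T}\rceil$ and $B=\lceil T^{1/H}\rceil$. Repeated splitting into at most $B$ parts reduces any interval to single rounds in $H$ levels. Both $C^H$ and $B^{2p}$ are $T^{o(1)}$. Iterating (7) therefore yields
$$
\mathbb E\psi(\eta_I)\le T^{o(1)}|I|(b^2S)^p. \tag{8}
$$

The assumption on $A$ gives $T(b^2S)^p\le(4\log T)^pT^{-2p\epsilon}$. By (8), Lemma 3 and Jensen's inequality,
$$
\mathbb E|r_{(0,t]}-1|\le\mathbb E|\eta_{(0,t]}|+\sum_{k=1}^{p-1}\mathbb E|g_{(0,t],k}|=o(1),
$$
uniformly in $t$, $S$, the learner and the conditioned variables.

The left side is twice the average total variation distance between the law of $M_t$ under $\theta$ and its reference law. The action $a_{t+1}$ is a function of $M_t$, and $a_1$ is fixed. Averaging over the conditioned variables adds at most $1/T$ for the excluded event. Lemma 1 then applies for large $T$. ∎

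## Appendix C. Analysis of the tracking rule

### C.1 High scores identify the phase

On an integer interval $I$, use the local time $x=(t-\min I)/|I|$. For a polynomial $f(x)$ of degree at most $D$, let $\|f\|_*$ be the sum of its absolute coefficients. Call $\chi$ *$\kappa$-accurate on $I$* if $\varphi-\chi\equiv f(x)\pmod{2\pi}$ at all integer times, for some such $f$ with $\|f\|_*\le\kappa$.

Fix $N_0=8(D+1)$. If $E\subset[0,1]$ consists of $N\ge N_0$ points with spacing $1/N$, then
$$
\|f\|_*\le C\bigl(\operatorname{avg}_Ef^2\bigr)^{1/2}. \tag{9}
$$
To see this, split $E$ into $2D+1$ nearly equal runs. Choose a point minimizing $|f|$ in every other run, and interpolate at these $D+1$ separated points.

The next proof uses polynomial self-correction, as in Rubinfeld and Sudan (1996).

**Lemma 5 (Rigidity).** *If $|I|\ge N_0$, $\kappa\le c$ and $\operatorname{avg}_I\cos(\varphi-\chi)\ge1-\kappa^2$, then $\chi$ is $C\kappa$-accurate on $I$.*

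*Proof.* Let $y(t)\in(-\pi,\pi]$ represent $\varphi(t)-\chi(t)$. The hypothesis gives $\operatorname{avg}_I|y|\le C\kappa$.

Fix $t\in I$. Let $h$ point toward the farther end of $I$, with $1\le|h|\le(|I|-1)/(2D+2)$. The difference of order $D+1$ and step $h$ annihilates $\varphi-\chi$, so
$$
|y(t)|\le2^{D+1}\sum_{j=1}^{D+1}|y(t+jh)|.
$$
Averaging over $h$ gives $|y(t)|\le C\kappa$.

The unit-step differences of $y$ of order $D+1$ on $I$ are now multiples of $2\pi$ of size less than $2\pi$. They vanish, so $y$ agrees on $I$ with a polynomial of degree at most $D$. The same recurrence extends the congruence to all integers, and (9) bounds the coefficients. ∎

### C.2 Proof of Theorem 3

Choose a small $\gamma=\gamma(D)$ as required below. On a window $(u,u+N]$, use the grid of templates
$$
\chi(t)=\sum_{j=0}^D\beta_j(t-u)^j,\qquad \beta_j\in\frac{2\pi}{KN^j}\mathbb Z\cap[0,2\pi).
$$
It has $K^{D+1}N^\nu$ members. A score has mean $A\operatorname{avg}\cos(\varphi-\chi)$. For a large integer $K=K(D,\gamma)$, the grid therefore contains a *good* template, meaning one with mean score at least $(1-\gamma)A$.

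Clip observations at $\pm T$ and round stored quantities to inverse-polynomial precision. Each then takes $O(\log T)$ bits. Before rounding and clipping, a score on $N$ rounds has conditional Gaussian noise of variance $1/N$. Only polynomially many scores are computed. Thus, with probability $1-O(1/T)$:

- no observation is clipped;
- every score is within $\delta_N$ of its mean;
- no sweep runs to its end without trying a good template.

We work on this event, whose complement costs $O(1)$ expected regret. If step 2 finds no template, the learner may act arbitrarily. All steps stop at the horizon.

**Finding the signal.** Each completed sweep in step 1 gives
$$
(1-\gamma)A-\delta_N\le\widehat A\le A+\delta_N .
$$
The step ends no later than the first length with $\delta_N\le\gamma A/2$. Every length used is therefore at most $N_*=CA^{-2}\log T$. When the step ends, $\delta_N\le2\gamma A$, and so
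$$
(1-3\gamma)A\le\widehat A\le(1+2\gamma)A .
$$
A good template scores at least $(1-3\gamma)A$ and passes the test in step 2. Any passing template has mean score at least $(1-10\gamma)A$. For small $\gamma$, Lemma 5 makes $\chi_0$ $(3^{-D}/2)$-accurate on $I_0$.

**Keeping the phase.** Take the corrections in step 3 from a fixed $\sqrt\gamma$-net of the ball $\{\|f'\|_*\le1/2\}$, written in the local time of $I_j$.

Suppose $\chi_{j-1}$ is $(3^{-D}/2)$-accurate on $I_{j-1}$. The substitution $x\mapsto1+2x$ shows that its error polynomial $f$ on $I_j$ has $\|f\|_*\le1/2$. Some correction then has mean score at least $A\cos\sqrt\gamma\ge(1-\gamma)A$. The winning correction $f'$ has mean score at least $(1-5\gamma)A$.

Since $|f-f'|\le1$ on $I_j$, the mean square of $f-f'$ on the sampled rounds is at most $C\gamma$. For small $\gamma$, inequality (9) makes $\chi_j$ $(3^{-D}/2)$-accurate on $I_j$. This closes the induction. The template $\chi_j$ is stored exactly as $\chi_0$ and $O(\log T)$ net indices.

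**Choosing between the coordinates.** Step 4 is a selective sampling rule of the kind studied by Dekel, Gentile and Sridharan (2012). On $I_j$,
$$
\Delta_t=\operatorname{Re}\bigl\{(1+i)Ae^{if(x)}e^{i\chi_{j-1}(t)}\bigr\}.
$$
By Cauchy's estimate on $|x|=2$, the $k$th Taylor coefficient of $e^{if(x)}$ is at most $C2^{-k}$ in modulus. Let $\phi_t\in\mathbb R^d$ list the real and imaginary parts of $x^ke^{i\chi_{j-1}(t)}$ for $k\le C\log T$, rounded toward zero to multiples of $T^{-4}$. Then $d=O(\log T)$ and $\|\phi_t\|^2\le d$. For some $\vartheta$ with $\|\vartheta\|\le C$,
$$
|\Delta_t-\langle\phi_t,\vartheta\rangle|\le T^{-2}\qquad(t\in I_j).
$$

A *query* plays a mixed pair and records the reward difference $y_t$, rounded to a multiple of $T^{-2}$. Before rounding, it equals $\Delta_t$ plus noise $\xi_t\sim N(0,2)$. Summing over earlier queries in the block, set
$$
Q=dI+\sum\phi_u\phi_u^\top,\qquad\widehat\Delta_t=\phi_t^\top Q^{-1}\sum\phi_uy_u .
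$$
These sums occupy $O(\log^3T)$ bits.

We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For predictable features and this noise, it states that with probability at least $1-\delta$, at all times,
$$
\Bigl\|\sum\phi_u\xi_u\Bigr\|_{Q^{-1}}^2\le4\log\bigl\{\det(Q/d)^{1/2}/\delta\bigr\}.
$$
Take $\delta=T^{-2}$ in each block. Since $\det(Q/d)\le(1+T)^d$, the right side is $O(\log^2T)$. In the same norm, regularization contributes at most $\sqrt d\,\|\vartheta\|$, and approximation and rounding contribute at most $2/T$. Hence
$$
|\widehat\Delta_t-\Delta_t|\le w_t:=C\log T\,\|\phi_t\|_{Q^{-1}}+T^{-2}.
$$

If $|\widehat\Delta_t|>w_t$, following its sign costs nothing. Otherwise the learner queries, at cost $|\Delta_t|\le2w_t$. Since $\|\phi_t\|_{Q^{-1}}\le1$, the determinant identity gives $\sum\|\phi_t\|_{Q^{-1}}^2\le2d\log(1+T)$ over the queries of a block. By Cauchy–Schwarz, the block's queries cost $O(\sqrt{|I_j|}\log^2T)$. The block lengths double, so step 4 costs $O(\sqrt T\log^2T)$ in total.

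**The remaining rounds.** Steps 1–3 use at most $C(N_*+N_*^{\nu+1}/s)\log T$ mixed rounds, and never more than $T$. Each costs at most $\sqrt2A$. The first term contributes
$$
CA\min\{T,A^{-2}\log^2T\}\le C\sqrt T\log T .
$$
The second contributes $\widetilde O\bigl(A\min\{T,A^{-2\nu-2}/S\}\bigr)$, and $2\nu+2=D^2+D+2$. If $A^2S\ge C\log^2T$, then $N_*\le s$. Every sweep then takes one window, and the second term is absent.

The total memory is $O(s\log T+\log^3T)$ bits, which is at most $S$ for suitable constants. ∎
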